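# BoxBoost: The Optimal Worst-Case Exponent for Sample-Based Blocking of Compact Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learned blocking methods compress each record into a short code and compare only records whose codes are similar. We ask how many blocks of bounded size are needed to bring all similar records together. We consider any fixed number of databases, each an arbitrary set of at most $N$ distinct codes of length $\Theta(\log N)$ over a fixed alphabet. The matching rule may be any rule that is invariant under permuting code positions. The blocks have size $N^{\Omega(1)}$ and are chosen from a random sample of the data. In this setting we determine the worst-case number of blocks up to a factor $N^\varepsilon$, for every $\varepsilon>0$. Its exponent is given by a finite-dimensional formula of Brascamp–Lieb type. One algorithm, BoxBoost, attains it for all rules at once, with full recall and without labels or a margin assumption. For Hamming matching of two databases with small enough blocks, the number of candidate pairs is essentially the largest possible number of true matches. The optimality concerns the number of blocks, not running time.

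## 1 INTRODUCTION

Entity matching looks for records in different databases that describe the same object. With $k$ databases of $N$ records there are $N^k$ tuples to examine. Blocking avoids most of them by distributing the records into small, possibly overlapping groups and comparing only within a group. If each group is sent to one machine, a blocking is exactly a one-round parallel join.

BlockBoost [Ramos et al., 2024] uses boosting to learn a binary code for each record, and declares two records candidates when their codes are close in weighted Hamming distance. Its codes are short, with 158 bits on average, and the method is meant for any number of databases. Its guarantees assume that a margin separates matches from non-matches. They do not say how cheaply the candidates can be organized into blocks of bounded size, or what shape those blocks should have.

Short codes make this question difficult. The optimality theory of hashing concerns codes much longer than $\log N$, with a gap between near and far pairs. At length $\Theta(\log N)$, a single block uses up a constant fraction of the information in a code. Sharp results are known for random inputs and for the set of all codes. An arbitrary database, however, may contain clusters at many scales, each calling for different blocks.

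In this paper we show that no such structure is harder than random codes whose positions fall into a bounded number of classes. The proof is an algorithm, *BoxBoost*. Its boosting step reweights a sample of each database by random weak votes, and its blocking step thresholds the resulting scores.

**Main Contributions.** Our results hold for a fixed number of databases of distinct codes of length $\Theta(\log N)$, fixed alphabets, blocks of size $N^{\Omega(1)}$ and permutation-invariant rules.

- Exact exponent: we give matching upper and lower bounds on the worst-case number of blocks for schemes that see a random sample of the data (Theorems 4.2 and 4.3).
- No margin: the databases are arbitrary, and with high probability every matching tuple shares a block.
- Universality: the distribution of a BoxBoost block does not depend on the matching rule. The rule only determines how many blocks to draw.
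- Simple blocks: for binary codes, each side of a block is a weighted Hamming ball cut by a lexicographic interval. The lower bound allows arbitrary sets.
- A closed form: for Hamming matching with small enough blocks, the exponent is explicit. It is then optimal even among schemes that see all the data (Corollary 5.1).

## 2 RELATED WORK

Learning blocks under a size limit was studied in [Das Sarma et al., 2011]. The tradeoff between block size and replication was formulated in [Afrati et al., 2013], which settles Hamming distance one on the full cube. [Beame and Rashtchian, 2017] treat larger distances through edge-isoperimetry and obtain qualitatively matching bounds. [Hu et al., 2017] give output-sensitive parallel similarity joins. For equality joins over unbounded domains, [Koutris et al., 2016] determine the worst-case one-round load. To our knowledge, no such characterization was known for similarity rules on arbitrary sets of short codes, even for Hamming distance on two databases.

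Blocking of random codes is analyzed in [Dubiner, 2010], [May and Ozerov, 2015] and [Kirshanova and Laarhoven, 2021]. The density of a box inside a type class is governed by inequalities of Brascamp–Lieb type [Liu et al., 2020, Yu et al., 2024]. Our lower bound adapts the standard entropy argument for such densities. The new part is the upper bound for arbitrary data. The statistical limits of matching several databases are a separate question [Wang and Hu, 2026].

The closest results in spirit reduce worst-case approximate near neighbor search to random instances [Andoni and Razenshteyn, 2015, Andoni et al., 2017]. They remove dense clusters, use Euclidean geometry and need a gap. Data-independent filters for set similarity appear in [Ahle and Knudsen, 2020]. Hash functions are learned by multiplicative weights in [Andoni and Beaglehole, 2022], and a regularity lemma is applied to approximate orthogonal vectors in [arXiv:2612.23332].

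Our proof borrows three further ideas. These are the increment arguments of regularity and multicalibration [Tao, 2006, Hébert-Johnson et al., 2018], stability through regularization [Bousquet and Elisseeff, 2002], and fixed points for decisions that change their own data [Perdomo et al., 2020].

## 3 BOXBOOST

Fix $k\ge2$, finite alphabets $\mathcal A_1,\dots,\mathcal A_k$ and constants $0<\ell_i\le R_i$. Write $\mathcal A=\prod_i\mathcal A_i$. Logarithms are natural, and the code length $T$ tends to infinity. The databases are sets
$$S_i\subseteq\mathcal A_i^T,\qquad |S_i|\le N_i:=e^{R_iT},$$
so records with the same code count as one. A *block* is a product $E_1\times\dots\times E_k$ with $E_i\subseteq\mathcal A_i^T$. It is *within capacity* if $|E_i\cap S_i|\le L_i:=e^{\ell_iT}$ for all $i$.

A tuple of codes $x=(x_1,\dots,x_k)$ has columns $x(t)\in\mathcal A$. Their empirical distribution $\pi(x)$ is the *type* of $x$. A *rule* is a nonempty set $\mathcal N$ of types of length $T$, and $x$ *matches* if $\pi(x)\in\mathcal N$. These are exactly the rules invariant under a common permutation of positions.

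Examples include Hamming thresholds on any chosen pairs of databases, Jaccard thresholds, agreement with missing values and equality joins. A boosted score with unequal weights fits after resampling its classifiers according to their weights. By Hoeffding's inequality, $O(\zeta^{-2}\log N)$ samples preserve all scores among $N$ records to within $\zeta$.

BoxBoost sees only a sample $\hat S_i$, which contains each member of $S_i$ independently with probability $\sigma_i=4T^3/L_i$. If a sample is empty, we put an arbitrary code in it. Given the samples, blocks are drawn independently, each in two steps.

**Boosting step.** We build two additive scores for each database from random votes.

**Blocking step.** We threshold one of the two scores and cut the resulting set to size.

### 3.1 Boosting Step

A *vote* is a tuple $Q=(Q_1,\dots,Q_k)$, where $Q_i$ is a distribution on $\mathcal A_i$. The parameters are a finite set $\mathcal Q$ of votes with positive entries, integers $B$ and $G$, and a number $\eta>0$.

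For a distribution $\nu$ on $\hat S_i$, let $m_t(\nu)$ be the law of $a(t)$ when $a\sim\nu$. Given a score $s$ on $\hat S_i$, consider the concave function
$$F_s(\nu)=H(\nu)+\mathbb E_\nu s-\eta\sum_{t=1}^T\|m_t(\nu)\|_2^2. \tag{1}$$
We maximize it to additive error 1 with a fixed deterministic solver, and call the resulting $(m_t(\nu))_{t\le T}$ the *center* of $s$. Without the last term, the maximizer would be the usual exponential weighting. The last term keeps the center from jumping between clusters.

**Algorithm 1** Boosting step

**Input:** samples $\hat S_1,\dots,\hat S_k$ and parameters $\mathcal Q,B,G,\eta$.

1. Set $s_i=0$. Give each position $t$ an independent uniform round $r_t\in[B]$ and an empty label $z_t$.
2. For each possible label $z$, draw $q_z$ independently and uniformly from the simplex of distributions on $\mathcal Q$.
3. For $b=1,\dots,B$:
   - Compute the center $m^i$ of $s_i$ for each $i$.
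   - For each $t\in[T]$, draw $\xi_t^b$ uniformly from $[0,1)$. Append to $z_t$ the integers $\lfloor Gm^i_t(y)+\xi_t^b\rfloor$ for all $i$ and $y\in\mathcal A_i$.
   - For each $t$ with $r_t=b$, set $Z_t=z_t$ and draw a vote $Q^t\sim q_{Z_t}$.
   - Let $\bar Q^z$ be the average of the votes with $Z_t=z$, and update
$$s_i(a)\leftarrow s_i(a)+\sum_{t:\,r_t=b}\log\frac{Q^t_i(a(t))}{\bar Q^{Z_t}_i(a(t))}.$$

**Output:** the scores $s_i$ and $s_i'(a)=\sum_t\log Q_i^t(a(t))$.

Labels from different rounds have different lengths. The number of possible labels does not depend on $T$.

### 3.2 Blocking Step

Independently for each $i$, choose $s_i$ or $s_i'$ by a fair coin, and choose a uniform integer $v\in[-T^2,T^2]$. Let $D_i\subseteq\mathcal A_i^T$ be the set of codes whose chosen score is at least $v$. Cut the lexicographic order into
$$j_i=\max\{1,\lceil |D_i\cap\hat S_i|/T^3\rceil\}$$
intervals, each containing at most $T^3$ members of $D_i\cap\hat S_i$. The side $E_i$ is the intersection of $D_i$ with a uniformly chosen interval.

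## 4 THEORETICAL GUARANTEES

The proofs are in the Supplementary Material.

### 4.1 Performance Metrics

Recall is the fraction of matching tuples in $\prod_iS_i$ that lie in some block. Our cost is the number $p$ of blocks, all within capacity. Such a blocking stores at most $pL_i$ copies of records from $S_i$ and produces at most $p\prod_iL_i$ candidate tuples. Its reduction ratio is therefore at least $1-p\prod_i(L_i/|S_i|)$. The trivial grid uses about $\prod_i(N_i/L_i)$ blocks.

### 4.2 Performance Guarantees

**Definition 4.1** (Blocking exponent). Let $X=(X_1,\dots,X_k)\sim\pi$. For a finite random variable $Z$ jointly distributed with $X$, put $n_i=\min\{R_i,H(X_i\mid Z)\}$ and
$$C(Z)=\inf_U\Big\{I(U;X\mid Z)+\sum_{i=1}^k\big(n_i-\ell_i-I(U;X_i\mid Z)\big)^+\Big\}, \tag{2}$$
where $U$ ranges over finite random variables jointly distributed with $(Z,X)$. Define
$$V(\pi)=\sup_ZC(Z),\qquad V(\mathcal N)=\max_{\pi\in\mathcal N}V(\pi).$$

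Here $Z$ describes the classes of positions in a random instance, and $U$ describes the shape of a block. The first term of (2) counts the blocks needed to catch a match. The remaining terms pay for splitting sides that are too large. Lemma A.1 shows that $|\mathcal A|+k+1$ classes suffice and gives a finite-dimensional dual formula.

**Theorem 4.2** (Performance of BoxBoost). *For every $\varepsilon>0$ there are parameters, depending only on $\varepsilon$, $k$ and the alphabets, such that the following holds. For all databases, with probability $1-o(1)$ over the samples:*

1. *every block that BoxBoost can output is within capacity;*
2. *every tuple $x\in\prod_i\mathcal A_i^T$ lies in a random block with probability at least $e^{-T(V(\pi(x))+\varepsilon)}$.*

*Consequently, for every rule $\mathcal N$, drawing $\lceil e^{T(V(\mathcal N)+2\varepsilon)}\rceil$ blocks gives recall 1 with probability $1-o(1)$. The error terms are uniform over databases and rules.*

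A *sample-based scheme* is any randomized procedure that outputs blocks after seeing each record of $S_i$ independently with a prescribed probability $\sigma_i\le1/(10k)$. It may know the rule and use unlimited computation. BoxBoost is such a scheme for large $T$. Some limit on what is seen is necessary, since a procedure that sees everything can solve the matching problem before choosing its blocks.

**Theorem 4.3** (Optimality). *Let $\varepsilon>0$, let $T$ be large enough, and let $\mathcal N$ be any rule. Suppose a sample-based scheme outputs at most $p$ blocks. Suppose that for all databases and each matching tuple in them, with probability at least $1/2$ all blocks are within capacity and one contains the tuple. Then*
$$p\ge e^{T(V(\mathcal N)-\varepsilon)}.$$

The main obstacle in Theorem 4.2 is a circularity. The best votes for a tuple depend on the labels of all rounds, and the labels depend on earlier votes. A fixed-point theorem resolves this for the *expected* statistics of the labels. That alone is not enough, because the expectation could be an average of very different outcomes, all of them bad. The regularizer in (1) rules this out by forcing the statistics to concentrate.

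### 4.3 Algorithmic Complexity

Drawing a block takes $kB$ convex programs, each solvable in time polynomial in $T$ and the sample size. A block is described by $O(T)$ numbers, and a membership test takes $O(T)$ operations. Testing every record against every block costs $O(pT\sum_iN_i)$. We do not claim that this routing time is optimal. The constants also grow very quickly as $\varepsilon\to0$, so the result is asymptotic.

## 5 EXAMPLES

### 5.1 Hamming Matching

Let $h$ be the binary entropy. Fix $0<w\le1/2$ and $0<\delta\le2w(1-w)$, and put
$$R=h(w),\qquad \kappa=\kappa(w,\delta)=w\,h\Big(\frac{\delta}{2w}\Big)+(1-w)\,h\Big(\frac{\delta}{2(1-w)}\Big).$$

**Corollary 5.1.** *Consider two sets of at most $N=e^{RT}$ binary codes, which match at Hamming distance at most $\delta T$. Let both capacities be $L=e^{\ell T}$, with $0<\ell\le\kappa/2$. For every $\varepsilon>0$, BoxBoost has recall 1 with probability $1-o(1)$ using*
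$$p\le e^{T(R+\kappa-2\ell+\varepsilon)}$$
*blocks. For some inputs, every family of blocks within capacity that has recall at least $1/2$ has at least $e^{T(R+\kappa-2\ell-o(1))}$ members, however it is chosen.*

The bound $pL^2$ on the number of candidates is thus, up to $e^{\varepsilon T+o(T)}$, the largest number of matches that such databases can have.

For example, take $w=0.11$ and $\delta=0.1$, so that $T\approx2\log_2N$. With $L\approx N^{0.387}$, BoxBoost produces about $N^{1.774}$ candidates and $N^{0.387}$ copies per record. The grid produces $N^2$ candidates and $N^{0.613}$ copies per record.

### 5.2 Several Databases

The formula also tells us when the grid cannot be beaten.

**Proposition 5.2.** *Suppose $\ell_i<R_i$ for all $i$. Then $V(\pi)\le\sum_i(R_i-\ell_i)$. Equality holds if and only if some $Z$ makes $X_1,\dots,X_k$ conditionally independent with $H(X_i\mid Z)\ge R_i$ for all $i$.*

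Counting matches does not give the answer in general. Let $Y_1,Y_2,Y_3$ be independent uniform bits, and take $X_1=(Y_1,Y_2)$, $X_2=(Y_2,Y_3)$ and $X_3=(Y_3,Y_1)$. Let $R_i=R\le\log2$ and $\ell_i=\ell$. This is a triangle join, so there are at most $N^{3/2}$ matches. Given $Z=Y_1$, however, $X_1$ and $X_3$ are independent, and (2) gives $V\ge2(R-\ell)$. This agrees with the one-round exponent of [Koutris et al., 2016].

## 6 CONCLUSION

For compact codes and permutation-invariant rules, the worst-case cost of sample-based blocking has a single exponent, for any fixed number of databases. Random codes with a few classes of positions are the hardest inputs. Level sets of boosted additive scores, cut to size, are as good as blocks of any other shape.

Two questions remain. One is whether records can be routed in time proportional to the total capacity of the blocks. The other is how far the exponent drops when short codes are also promised to have a margin.

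## References

[Afrati et al., 2013] Afrati, F., Das Sarma, A., Salihoglu, S., and Ullman, J. Upper and lower bounds on the cost of a map-reduce computation. *PVLDB*.

[Ahle and Knudsen, 2020] Ahle, T. and Knudsen, J. Subsets and supermajorities: Optimal hashing-based set similarity search. *FOCS*.

[Andoni and Beaglehole, 2022] Andoni, A. and Beaglehole, D. Learning to hash robustly, guaranteed. *ICML*.

[Andoni et al., 2017] Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.

[Andoni and Razenshteyn, 2015] Andoni, A. and Razenshteyn, I. Optimal data-dependent hashing for approximate near neighbors. *STOC*.

[arXiv:2612.23332] Approximate orthogonal vectors and diameter via regularity lemma. Preprint, 2026.

[Beame and Rashtchian, 2017] Beame, P. and Rashtchian, C. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. *SODA*.

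[Bousquet and Elisseeff, 2002] Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*.

[Csiszár and Körner, 2011] Csiszár, I. and Körner, J. *Information Theory*, 2nd edition. Cambridge University Press.

[Das Sarma et al., 2011] Das Sarma, A., Jain, A., Machanavajjhala, A., and Bohannon, P. CBLOCK: An automatic blocking mechanism for large-scale de-duplication tasks. arXiv:1111.3689.

[Dubiner, 2010] Dubiner, M. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory*.

[Hébert-Johnson et al., 2018] Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

[Hu et al., 2017] Hu, X., Tao, Y., and Yi, K. Output-optimal parallel algorithms for similarity joins. *PODS*.

[Kirshanova and Laarhoven, 2021] Kirshanova, E. and Laarhoven, T. Lower bounds on lattice sieving and information set decoding. *CRYPTO*.

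[Kirshner and Samorodnitsky, 2021] Kirshner, N. and Samorodnitsky, A. A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inf. Theory*.

[Koutris et al., 2016] Koutris, P., Beame, P., and Suciu, D. Worst-case optimal algorithms for parallel query processing. *ICDT*.

[Liu et al., 2020] Liu, J., Courtade, T., Cuff, P., and Verdú, S. Smoothing Brascamp–Lieb inequalities and strong converses of coding theorems. *IEEE Trans. Inf. Theory*.

[May and Ozerov, 2015] May, A. and Ozerov, I. On computing nearest neighbors with applications to decoding of binary linear codes. *EUROCRYPT*.

[Perdomo et al., 2020] Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*.

[Ramos et al., 2024] Ramos, T., Schuller, R., Okuno, A., Nissenbaum, L., Oliveira, R., and Orenstein, P. BlockBoost: Scalable and efficient blocking through boosting. *AISTATS*.

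[Tao, 2006] Tao, T. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*

[Wang and Hu, 2026] Wang, R. and Hu, J. Shared information governs multi-view planted matching. arXiv:2611.32892.

[Yu et al., 2024] Yu, L., Anantharam, V., and Chen, J. Graphs of joint types, noninteractive simulation, and stronger hypercontractivity. *IEEE Trans. Inf. Theory*.

# Supplementary Material

## A PROOFS FOR SECTION 4

We use the standard estimates for type classes [Csiszár and Körner, 2011]. "With high probability" means with probability $1-o(1)$. Asymptotic terms may depend on the fixed parameters. They are uniform over databases, samples, tuples, rules and the channels $W$ introduced below.

### A.1 The Dual Formula

For a distribution $P$ on $\mathcal A$ and $u\in[0,1]^k$, let
$$\Gamma_u(P)=\sup_U\Big\{\sum_iu_iI(U;X_i)-I(U;X)\Big\},\qquad X\sim P.$$
This is the mutual-information form of the Brascamp–Lieb constant. Write $P_z$ for the law of $X$ given $Z=z$.

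**Lemma A.1.** *We have*
$$C(Z)=\max_{u\in[0,1]^k}\Big\{\sum_iu_i(n_i-\ell_i)-\mathbb E\,\Gamma_u(P_Z)\Big\}. \tag{3}$$
*The supremum defining $V(\pi)$ is attained by a $Z$ with at most $|\mathcal A|+k+1$ values. For $Z$ on an alphabet of that size, $C(Z)$ is uniformly continuous in the law of $(Z,X)$.*

*Proof.* As $U$ varies, the vectors $(I(U;X|Z),I(U;X_1|Z),\dots,I(U;X_k|Z))$ form a bounded set, which is convex by time sharing. Write each positive part in (2) as a maximum over $u_i\in[0,1]$ and apply the minimax theorem. The infimum over $U$ then separates over the values of $Z$, which gives (3).

The expression defining $\Gamma_u(P)$ is $f(P)-\mathbb Ef(P_U)$, where $f=\sum_iu_iH(X_i)-H(X)$ as a function of the law of $X$. By Carathéodory's theorem, $|\mathcal A|+1$ values of $U$ suffice. So $\Gamma_u(P)$ is the maximum of a jointly continuous function over a compact set of channels, and is continuous in $(u,P)$. Hence (3) is continuous in the law of $(Z,X)$ on any fixed alphabet.

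Finally, fix $Z$ and a maximizer $u$ in (3). Carathéodory's theorem gives a variable with at most $|\mathcal A|+k+1$ values that preserves $\pi$, each $H(X_i|Z)$ and $\mathbb E\Gamma_u(P_Z)$. This does not decrease (3). Compactness finishes the proof. □

### A.2 Parameters, Sampling and Centers

Assume $\varepsilon<1$ and put $\varepsilon_0=\varepsilon/(2k+1)$. Choose a finite set $\mathcal Q$ such that every tuple of distributions $(P_1,\dots,P_k)$ has a $Q\in\mathcal Q$ with
$$P_i(y)\le e^{\varepsilon_0}Q_i(y)\quad\text{for all }i,y. \tag{4}$$
A fine grid of strictly positive distributions has this property. Let $\tau\le1/e$ be a positive lower bound on all entries of votes. Set
$$\lambda=\frac{\varepsilon_0}{6},\quad \beta=\frac{\varepsilon_0}{6\log(1/\tau)},\quad\theta=\lambda\beta,\quad c_0=\frac12\Big(\frac{\theta\tau}{5|\mathcal A|}\Big)^2,\quad K=1+\frac{\log|\mathcal A|}{c_0}.$$
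Then choose
$$G\ge\frac{8|\mathcal A|}{\tau\theta},\qquad B\ge\max\Big\{\frac{16}{\tau\theta},\frac{K+1}{\beta}\Big\},\qquad\eta=\frac{\theta\lambda}{12B}.$$

**Lemma A.2.** *With high probability, for every $i$ and every intersection $E$ of a superlevel set of an additive score with a lexicographic interval,*
$$\tfrac12\sigma_i|E\cap S_i|-T^3\le|E\cap\hat S_i|\le2\sigma_i|E\cap S_i|+T^3. \tag{5}$$

*Proof.* The superlevel sets are halfspaces in dimension $O(T)$, on a domain of size $e^{O(T)}$. By Sauer's lemma there are $e^{O(T^2)}$ of them. There are $e^{O(T)}$ intervals. For each $E$, Chernoff's bounds show that (5) fails with probability $e^{-\Omega(T^3)}$. Adding one code to an empty sample preserves (5). □

From now on, fix samples satisfying (5). Every side has at most $T^3$ sampled members, so it has at most $4T^3/\sigma_i=L_i$ members of $S_i$. This proves part 1 of Theorem 4.2. Taking $E=\mathcal A_i^T$ also gives
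$$|\hat S_i|\le9T^3e^{T(R_i-\ell_i)}. \tag{6}$$

**Lemma A.3.** *Let $\nu$ be the distribution that defines the center $m$ of $s$, and let $\gamma\propto e^s$ on the sample. Then $\mathrm{KL}(\nu\|\gamma)\le\eta T+1$. If $\tilde m$ is the center of another score $\tilde s$, then*
$$\sum_t\|m_t-\tilde m_t\|_2^2\le\frac3\eta\big(\|s-\tilde s\|_\infty+2\big).$$

*Proof.* We have $H(\nu)+\mathbb E_\nu s=\log\sum_ae^{s(a)}-\mathrm{KL}(\nu\|\gamma)$, and the penalty in (1) lies in $[0,\eta T]$. The first claim follows from $F_s(\nu)\ge F_s(\gamma)-1$.

Write $d(\nu,\nu')^2=\sum_t\|m_t(\nu)-m_t(\nu')\|_2^2$. Let $\nu^*$ and $\tilde\nu^*$ be exact maximizers for $s$ and $\tilde s$. Concavity and the quadratic penalty give
$$F_s(\nu')\le F_s(\nu^*)-\eta\,d(\nu',\nu^*)^2\quad\text{for all }\nu',$$
and likewise for $\tilde s$. Thus each computed distribution is within squared distance $1/\eta$ of its exact maximizer. Adding the two inequalities at each other's maximizers gives $\eta\,d(\nu^*,\tilde\nu^*)^2\le\|s-\tilde s\|_\infty$. The triangle inequality finishes the proof. □

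### A.3 The Guided Process

Fix a tuple $x$ and a channel $W(Q\mid z,y)$ from labels $z$ and columns $y\in\mathcal A$ to votes. The *guided process* is Algorithm 1 with $Q^t$ drawn from $W(\cdot\mid Z_t,x(t))$ in place of $q_{Z_t}$. It is used only in the analysis. Let $\hat P$ be the empirical distribution of $(Z_t,x(t),Q^t)$ over $t\in[T]$.

**Lemma A.4** (Total weight). *In the guided process, with high probability the final scores satisfy*
$$\sum_{a\in\hat S_i}e^{s_i(a)}\le|\hat S_i|\,e^{\varepsilon_0T}\quad\text{for all }i.$$

*Proof.* Let $s_i^b$ be the score before round $b$, and put $\Phi_i^b=\sum_{a\in\hat S_i}e^{s_i^b(a)}$. Let $z_t^b$ be the label of $t$ in round $b$. Put $I_b=\{t:r_t\ge b\}$, and let $P_b$ be the empirical law of $(z^b_t,x(t))$ over $I_b$.

Call round $b$ *early* if $b\le(1-\beta)B$. An early round is *bad* if $\Phi_i^{b+1}>e^{2\lambda T/B}\Phi_i^b$ for some $i$. With high probability every round has at most $2T/B$ positions, and $|I_{b+1}|\ge\beta T/2$ for every early $b$. We show that each bad round makes the labels more informative about $x$.

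*Step 1: a linear test controls the growth.* Fix $i$ and an early round $b$. Condition on the earlier rounds and on the labels $z^b$. Each $t\in I_b$ now belongs to round $b$ independently, with probability $1/(B-b+1)\le1/(\beta B)$.

Let $M^t=\sum_QW(Q\mid z_t^b,x(t))\,Q_i$. Let $\tilde M^z$ be the average of $M^t$ over the positions in $I_b$ with label $z$. For $t\in I_b$ and $y\in\mathcal A_i$, define
$$g_t(y)=\frac{M^t(y)}{\tilde M^{z_t^b}(y)}-1,\qquad g(a)=\frac1T\sum_{t\in I_b}g_t(a(t)).$$
Then $-1\le g_t\le1/\tau$, and $g_t$ depends on $t$ only through $(z_t^b,x(t))$. For each label, the functions $g_t$ sum to zero over the positions of $I_b$ with that label.

For each $z$ and $y$, consider
$$\sum_{t\in I_b:\,z_t^b=z}\mathbf 1_{[r_t=b]}\big(Q_i^t(y)-\tilde M^z(y)\big).$$
Its terms are independent and bounded, and their means add to zero. So it is $O(T^{2/3})$ with high probability. It equals $\bar Q_i^z(y)-\tilde M^z(y)$ times the number of positions with $Z_t=z$. Both averages are at least $\tau$. Replacing $\bar Q_i^z$ by $\tilde M^z$ therefore changes the update of round $b$ by $O(T^{2/3})$, simultaneously for all $a$.

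Let $\Delta(a)$ be the update after this replacement. By independence,
$$\mathbb E\,e^{\Delta(a)}=\prod_{t\in I_b}\Big(1+\frac{g_t(a(t))}{B-b+1}\Big)\le\exp\Big(\frac{Tg(a)}{B-b+1}\Big).$$
Let $\Lambda=\{a\in\hat S_i:g(a)\le\theta\}$. On $\Lambda$ the right side is at most $e^{\lambda T/B}$. By Markov's inequality, with high probability
$$\sum_{a\in\Lambda}e^{s_i^{b+1}(a)}\le e^{3\lambda T/(2B)}\Phi_i^b. \tag{7}$$
Moreover, $I_{b+1}$ is an independent thinning of $I_b$. So with high probability
$$\text{the }(z^b,X)\text{-marginal of }P_{b+1}\text{ is }P_b+o(1). \tag{8}$$
Assume (7) and (8) for all $i$ and all early rounds.

*Step 2: after a bad round, the center correlates with the test.* Suppose round $b$ is bad because of database $i$. By (7), the distribution $\gamma\propto e^{s_i^{b+1}}$ has $\gamma(\Lambda)\le e^{-\lambda T/(2B)}$. Let $\nu$ define the next center $m$. Data processing and Lemma A.3 give, for large $T$,
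$$\nu(\Lambda)\le\frac{\mathrm{KL}(\nu\|\gamma)+\log2}{\lambda T/(2B)}\le\frac{3\eta B}{\lambda}=\frac\theta4.$$
Since $g>\theta$ outside $\Lambda$ and $g\ge-1$ everywhere,
$$\frac1T\sum_{t\in I_b}\langle g_t,m_t\rangle=\mathbb E_\nu g\ge\frac\theta2.$$
Put $\hat m_t(y)=\lfloor Gm_t(y)+\xi^{b+1}_t\rfloor/G\in[0,1]$, which is a function of $z_t^{b+1}$. Dropping the positions of round $b$ from the last sum loses at most $2/(\tau B)\le\theta/8$. Replacing $m$ by $\hat m$ loses at most $|\mathcal A|/(\tau G)\le\theta/8$. Hence the function $f(z_t^{b+1},x(t))=\langle g_t,\hat m_t\rangle$ satisfies
$$\mathbb E_{P_{b+1}}f\ge\theta/4,\qquad |f|\le|\mathcal A|/\tau.$$

*Step 3: there are few bad rounds.* Let $P'$ be obtained from $P_{b+1}$ by making $X$ and $z^{b+1}$ conditionally independent given $z^b$. By (8) and the zero-sum property of $g_t$, we have $\mathbb E_{P'}f=o(1)$. Pinsker's inequality then gives
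$$I_{P_{b+1}}(X;z^{b+1}\mid z^b)=\mathrm{KL}(P_{b+1}\|P')\ge c_0.$$
Consider $H_{P_b}(X\mid z^b)\in[0,\log|\mathcal A|]$. By (8), it increases by at most $o(1)$ in an early round, and it decreases by at least $c_0-o(1)$ in a bad round. So there are at most $K$ bad rounds.

At most $\beta B+1$ rounds are not early, and any round multiplies the total weight by at most $\tau^{-2T/B}$. Therefore
$$\log\frac{\Phi_i^{B+1}}{|\hat S_i|}\le2\lambda T+(\beta B+1+K)\frac{2T}{B}\log\frac1\tau\le\varepsilon_0T.\qquad\square$$

**Lemma A.5** (Concentration). *In the guided process, $\|\hat P-\mathbb E\hat P\|_1=o(1)$ with high probability.*

*Proof.* The process is a function of independent seeds $\omega_t=(r_t,\xi_t^1,\dots,\xi_t^B,\zeta_t)$, where $\zeta_t$ is a uniform variable used to draw $Q^t$.

Call $\omega$ *clear* if the following holds in each round $b$, for all $i$, $y$ and $d>0$. At most $(2d+T^{-1/3})T$ of the numbers $Gm_t^i(y)+\xi_t^b$ lie within $d$ of an integer. The centers of round $b$ are independent of $\xi^b$, so the fractional parts of these numbers are independent and uniform over $t$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\omega$ is clear with high probability.

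Take two clear seed vectors that differ in at most $T^{2/3}$ positions. We show by induction on the rounds that their scores differ by $o(T)$ in supremum norm, and that their labels and votes differ in $o(T)$ positions.

Suppose this holds before round $b$. By Lemma A.3, the centers differ by $o(T)$ in squared distance. So for some $d=o(1)$, their entries differ by at most $d/G$ outside $o(T)$ positions. At a remaining position with equal seeds, the appended integers can differ only if some $Gm_t^i(y)+\xi_t^b$ is within $d$ of an integer. Clearness allows $o(T)$ such positions. Equal seeds and equal labels give equal votes. Hence the two runs differ in round $b$ at no more than $\alpha T$ positions, for some $\alpha=o(1)$.

If a label is used at least $\sqrt\alpha T$ times in the first run, its average vote changes by $O(\sqrt\alpha)$. The other labels occupy $O(\sqrt\alpha T)$ positions in total. All entries are at least $\tau$, so the two updates differ by $O(\sqrt\alpha T)=o(T)$. This completes the induction. In particular, the two runs have empirical distributions within $o(1)$ of each other.

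Now fix one entry $f$ of $\hat P$, with median $f_0$. The clear seeds with $f\le f_0$ have probability at least $1/3$ for large $T$, and so do those with $f\ge f_0$. Apply McDiarmid's inequality to the Hamming distance from each of these sets. With high probability, a random seed vector is clear and within distance $T^{2/3}$ of both. Then $f=f_0+o(1)$. Since $f$ is bounded, also $\mathbb Ef=f_0+o(1)$. There are only boundedly many entries. □

### A.4 Proof of Theorem 4.2

Fix $x$. For a law $P$ of a label $Z$, a column $X$ and a vote $Q$, define
$$e_i(P)=\mathbb E\log\frac1{Q_i(X_i)},\qquad \phi_i(P)=\Big(e_i(P)+\min\{R_i-H(X_i|Z),0\}-\ell_i\Big)^+,$$
$$J(P)=I(Q;X\mid Z)+\sum_i\phi_i(P).$$
The function $J$ is uniformly continuous, because the alphabets are fixed and the votes are positive.

*Step 1: choosing the channel.* Let $M(W)$ be the $(Z,X)$-marginal of $\mathbb E\hat P$ in the process guided by $W$. Its $X$-marginal is $\pi(x)$. We have $\mathbb E\hat P=M(W)W$, the joint law obtained by applying $W$ to $M(W)$. Summing over sequences of labels and votes shows that $M(W)$ is a polynomial in $W$, hence continuous.

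For fixed $M$, the function $W'\mapsto J(MW')$ is convex, since mutual information is convex in the channel and $e_i$ is linear in it. So the correspondence
$$W\mapsto\operatorname*{argmin}_{W'}J(M(W)W')$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $W^*$.

Let $(Z,X)\sim M(W^*)$, and take any $U$ as in (2). Apply (4) to the conditional laws of the $X_i$ given $(Z,U)$. This gives a vote $Q$ that is a function of $(Z,U)$, with
$$I(Q;X|Z)\le I(U;X|Z),\qquad e_i\le H(X_i|Z,U)+\varepsilon_0.$$
Consequently $\phi_i\le(n_i-\ell_i-I(U;X_i|Z))^++\varepsilon_0$. Since $W^*$ is a minimizer,
$$J(M(W^*)W^*)\le C(Z)+k\varepsilon_0\le V(\pi(x))+k\varepsilon_0.$$
By Lemmas A.4 and A.5, with probability at least $1/2$ the process guided by $W^*$ satisfies both the conclusion of Lemma A.4 and
$$J(\hat P)\le V(\pi(x))+k\varepsilon_0+o(1). \tag{9}$$
Call such a run *good*. In the next two steps, all entropies and the quantities $e_i,\phi_i$ refer to $\hat P$.

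*Step 2: the blocking step after a good run.* We have $s_i'(x_i)=-Te_i$. Since $\bar Q_i^z$ is a distribution that depends only on $z$, Gibbs' inequality gives
$$s_i(x_i)\ge T\big(H(X_i|Z)-e_i\big).$$
Suppose $v$ is the floor of the chosen score at $x_i$. This value is in range for large $T$, and it puts $x_i$ in $D_i$.

If the score is $s_i$, then Lemma A.4 and (6) give
$$|D_i\cap\hat S_i|\le e^{-v}|\hat S_i|e^{\varepsilon_0T}\le9e\,T^3\exp\big(T(e_i+R_i-H(X_i|Z)-\ell_i+\varepsilon_0)\big).$$
If the score is $s_i'$, then $e^{s_i'}$ is a probability distribution on $\mathcal A_i^T$. So $|D_i|\le e^{Te_i+1}$, and (5) gives
$$|D_i\cap\hat S_i|\le8e\,T^3\exp\big(T(e_i-\ell_i)\big)+T^3.$$
For one of the two scores, therefore, $j_i\le30\,e^{T(\phi_i+\varepsilon_0)}$. Accounting for the choices of score, threshold and interval, the block contains $x$ with probability at least
$$T^{-O(1)}\exp\Big(-T\sum_i(\phi_i+\varepsilon_0)\Big). \tag{10}$$

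*Step 3: removing the guide.* Condition on all $r_t$ and $\xi_t^b$, which have the same law in both processes. A sequence of votes then determines the labels and the scores. Its probability in the guided process is
$$\prod_tW^*(Q^t\mid Z_t,x(t))\le e^{-TH(Q|Z,X)},$$
by Gibbs' inequality. Its probability in Algorithm 1 is $\mathbb E_q\prod_tq_{Z_t}(Q^t)$. A label used $n$ times, with vote counts $n_Q$, contributes the Dirichlet integral
$$\binom{n+|\mathcal Q|-1}{|\mathcal Q|-1}^{-1}\frac{\prod_Qn_Q!}{n!}.$$
So this probability is at least $T^{-O(1)}e^{-TH(Q|Z)}$. Each run is thus at least $T^{-O(1)}e^{-TI(Q;X|Z)}$ times as likely in Algorithm 1 as in the guided process.

Multiply this ratio by (10), sum over good runs and use (9). A BoxBoost block contains $x$ with probability at least
$$T^{-O(1)}\exp\big(-T(V(\pi(x))+2k\varepsilon_0+o(1))\big)\ge e^{-T(V(\pi(x))+\varepsilon)}.$$
This proves part 2. With the stated number of blocks, each matching tuple is missed with probability at most $\exp(-e^{\varepsilon T})$. A union bound over the $|\mathcal A|^T$ tuples finishes the proof. □

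### A.5 Proof of Theorem 4.3

Take $\pi\in\mathcal N$ attaining $V(\mathcal N)$, and an optimal $Z$ from Lemma A.1. For each $y\in\mathcal A$, divide the integer $T\pi(y)$ among the values of $Z$, with rounding errors at most one. The law of $(Z,X)$ is now a type of length $T$ with $X$-marginal $\pi$, and $C(Z)\ge V(\mathcal N)-o(1)$.

Fix a sequence $z$ with the type of $Z$. Let $\mathcal T$ be the set of tuples $x$ for which $(z,x)$ has the type of $(Z,X)$, and let $\mathcal T_i$ be its $i$-th projection. Every tuple in $\mathcal T$ matches, and
$$|\mathcal T|\ge T^{-O(1)}e^{TH(X|Z)},\qquad|\mathcal T_i|\le e^{TH(X_i|Z)}.$$

*The instance.* Let $S_i^\circ$ contain each member of $\mathcal T_i$ independently with probability $\rho_i=\frac14e^{T(n_i-H(X_i|Z))}$. Draw $x^*$ uniformly from $\mathcal T$, independently, and put $S_i=S_i^\circ\cup\{x_i^*\}$. With high probability $|S_i|\le N_i$ for all $i$.

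Attach a sampling coin to every code of every database. With probability at least $9/10$ no $x_i^*$ is sampled, and the scheme then behaves as it does on the sets $S_i^\circ$. Let $\mathcal B$ be its output on those sets. Then $\mathcal B$ is independent of $x^*$. With probability at least $2/5-o(1)$, it covers $x^*$ and is within capacity for the sets $S_i^\circ$.

Call a side $E_i$ *large* if $|E_i\cap\mathcal T_i|>8L_i/\rho_i$. Condition on the samples from the $S_i^\circ$ and on $\mathcal B$. The members of $\mathcal T_i$ still belong to $S_i^\circ$ independently, each with probability at least $\rho_i/2$. If $\mathcal B$ has a large side, the first one therefore exceeds capacity with high probability. Hence, with probability at least $1/3$, $\mathcal B$ covers $x^*$ and has no large side. By independence, some block $E$ with no large side satisfies
$$p\,|E\cap\mathcal T|\ge|\mathcal T|/3. \tag{11}$$

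*The size of one block.* Let $Y$ be uniform on $E\cap\mathcal T$, and let $t$ be an independent uniform position. The pair $(z(t),Y(t))$ has exactly the law of $(Z,X)$, so we identify them. Put $U=(t,Y(1),\dots,Y(t-1))$, which determines $Z$. The chain rule gives
$$\log|E\cap\mathcal T|=TH(X|U),\qquad TH(X_i|U)\le H(Y_i)\le\log(8L_i/\rho_i).$$
The second relation says that $n_i-\ell_i-I(U;X_i|Z)\le(\log32)/T$. By (2), it follows that $I(U;X|Z)\ge C(Z)-o(1)$. The first relation then gives
$$\frac{|E\cap\mathcal T|}{|\mathcal T|}\le T^{O(1)}e^{-TI(U;X|Z)}\le e^{-T(V(\mathcal N)-o(1))}.$$
Together with (11), this proves the theorem. □

## B PROOFS FOR SECTION 5

*Proof of Corollary 5.1.* For the lower bound, let both databases consist of all codes of weight $\lfloor wT\rfloor$. There are $e^{T(R+\kappa-o(1))}$ pairs at distance $2\lfloor\delta T/2\rfloor$, and a block within capacity contains at most $L^2$ pairs.

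For the upper bound, we use the edge-isoperimetric inequality of [Kirshner and Samorodnitsky, 2021]. It states that if $A\subseteq\{0,1\}^n$ has $|A|\le e^{nh(w)}$ and $j\le2w(1-w)n$, then at most $|A|e^{n\kappa(w,j/n)+o(n)}$ ordered pairs of $A$ are at distance $j$. Differentiation shows that $\kappa(w,\cdot)$ is nondecreasing on $[0,2w(1-w)]$.

Take any $(Z,X_1,X_2)$ with $\mathbb P[X_1\ne X_2]\le\delta$, and write
$$d_1=H(X_1|X_2,Z),\quad d_2=H(X_2|X_1,Z),\quad d=\frac{d_1+d_2}2,\quad\mu=I(X_1;X_2|Z).$$
We first claim that for $\alpha\in[0,1]$,
$$\alpha(d+\mu)\le R\quad\Longrightarrow\quad\alpha d\le\kappa. \tag{12}$$
By continuity, we may assume $\alpha(d+\mu)<R$. Swap $X_1$ and $X_2$ with probability $1/2$. Let $Z'$ contain $Z$ and the swap and, with probability $1-\alpha$, also $X$. Then $H(X_i|Z')=\alpha(d+\mu)$ and $H(X|Z')=\alpha(2d+\mu)$.

Approximate this law by types of length $n\to\infty$ with disagreement at most $\delta$. Let $A$ be the union of the two conditional type classes of $X_1$ and $X_2$ given $Z'$. It has $e^{n\alpha(d+\mu)+o(n)}$ elements, and at least $e^{n\alpha(2d+\mu)-o(n)}$ pairs at a single distance $j\le\delta n$. The cited inequality gives (12).

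Now let $\alpha$ be the largest number in $[0,1]$ with $\alpha(d+\mu)\le R$. Let $U$ be $(1,X_1)$ with probability $\alpha d_2/(d_1+d_2)$, be $(2,X_2)$ with probability $\alpha d_1/(d_1+d_2)$, and be constant otherwise. Put $g=d_1d_2/(d_1+d_2)\le d/2$. If $d=0$, use probabilities $\alpha/2$ and $g=0$. Then
$$I(U;X|Z)=\alpha(2g+\mu),\qquad I(U;X_1|Z)=I(U;X_2|Z)=\alpha(g+\mu).$$
Expanding the positive parts in (2) gives
$$C(Z)\le\max\big\{\alpha(2g+\mu),\ \ \max_in_i-\ell+\alpha g,\ \ n_1+n_2-2\ell-\alpha\mu\big\}.$$
The first term is at most $R$. By (12), the second is at most $R-\ell+\kappa/2$. Both are at most $R+\kappa-2\ell$, since $\ell\le\kappa/2$. For the third, note that
$$n_1+n_2\le2\min\{R,d+\mu\}=2\alpha(d+\mu).$$
So the third term is at most $\alpha(d+\mu)+\alpha d-2\ell\le R+\kappa-2\ell$. Hence $V(\mathcal N)\le R+\kappa-2\ell$, and Theorem 4.2 applies. □

*Proof of Proposition 5.2.* Let $Z$ attain $V(\pi)$. A constant $U$ gives
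$$C(Z)\le\sum_i(n_i-\ell_i)^+\le\sum_i(R_i-\ell_i).$$
If equality holds throughout, then $n_i=R_i$ for all $i$. Letting $U$ reveal $X$ with a small probability $\alpha>0$ then gives
$$C(Z)\le\sum_i(R_i-\ell_i)-\alpha\Big(\sum_iH(X_i|Z)-H(X|Z)\Big),$$
which forces conditional independence.

Conversely, conditional independence implies $\sum_iI(U;X_i|Z)\le I(U;X|Z)$ for every $U$. If also $n_i=R_i$ for all $i$, then (2) gives $C(Z)\ge\sum_i(R_i-\ell_i)$. □
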